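# The Price of a Warm Start in Active Learning with Logged Data

Claude

*Autonomous unpublished manuscript*

## Abstract

We study active learning with logged data when the log must be replaced by a short summary, a *warm start*, before any label is queried. Earlier work argues that a learner with the whole log can do better, but it compares only upper bounds. We determine how much better, for finite classes $\mathcal H$. Without label noise, any learner that uses the log can be simulated from $\log_2|\mathcal H|$ logged examples with $\exp\big((1+o(1))\sqrt{\ln|\mathcal H|}\big)$ times as many queries. This factor is optimal, including the constant in the exponent, and it does not improve until the summary is about as large as the factor itself. We also find the optimal factor for larger summaries. With random label noise of any fixed positive rate, a summary of size $B$ costs a much larger factor of about $|\mathcal H|/B$.

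## 1 Introduction

We study how much of a logged dataset an active learner has to keep. In the model of Yan, Chaudhuri and Javidi [YCJ18], a known policy has revealed the labels of some past examples. The learner may query labels of new examples, and must predict well on the whole population.

The log and the queries need not be available at the same time. A hospital may have to delete most of its records before a trial begins, or may hand over only a digest of them. Whoever prepares the digest does not know what the later queries will reveal, and so does not know which parts of the log will matter.

The algorithm of [YCJ18] is motivated by the claim that one can do better than to use the log as a warm start. It returns to the log in every iteration, and its label bound improves on the bound for a particular warm-start baseline. This leaves open whether a cleverer warm start would have been as good. How many more queries does the *best* warm start of a given size need than the *best* learner with the whole log?

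We answer this question for noiseless labels and for random label noise. Let $L=\ln|\mathcal H|$. The worst-case ratio between the two numbers of queries is given below, up to polynomial factors in $L$ and a factor $1+o(1)$ in the exponent.

| Size $B$ of the warm start | No noise | Random label noise |
|---|---|---|
| $L\lesssim B\le e^{\sqrt L}$ | $e^{\sqrt L}$ | $e^{L}/B$ |
| $e^{\sqrt L}\le B\le e^L$ | $e^{L/\ln B}$ | $e^{L}/B$ |

The upper bounds are reductions. They apply to every learner, logging policy, marginal distribution and target. In the noiseless case the summary does not even depend on the learner that will use it. The lower bounds hold for arbitrary summaries. Thus the advantage of keeping the log is real. It is superpolynomial in $\ln|\mathcal H|$ without noise, and it becomes polynomial in $|\mathcal H|$ once labels are flipped at any fixed rate.

## 2 Preliminaries

### 2.1 Problem Setup

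Let $\mathcal H\subseteq\{0,1\}^{\mathcal X}$ be finite with $|\mathcal H|\ge2$, and let $L=\ln|\mathcal H|$. An example $(X,Y)$ has $X\sim P$, and $Y$ is $h^\star(X)$ flipped independently with probability $\eta\in[0,1/2)$. The target $h^\star\in\mathcal H$ and the marginal $P$ are unknown, and $\eta$ is known. We write $\rho(f,f')=\Pr(f(X)\ne f'(X))$. The excess error of $f$ is $(1-2\eta)\rho(f,h^\star)$.

The log $T_0$ has $m$ independent entries. Entry $t$ shows $X_t$ and a bit $Z_t\sim\mathrm{Bernoulli}(Q_0(X_t))$, and it shows $Y_t$ only if $Z_t=1$. Given $X_t$, the bit $Z_t$ is independent of $Y_t$. The logging policy $Q_0:\mathcal X\to[0,1]$ is known. After the log comes a stream of fresh examples, whose labels can be queried on arrival. Only queries are charged.

A **full-log learner** $\mathcal A$ receives $T_0$, reads at most $n$ stream examples for some finite $n$, makes at most $\Lambda$ queries, and outputs a classifier $f$. We enforce these limits on every input, even on logs with wrong labels. Given $P$, $h^\star$ and $\epsilon>0$, we let $\mathrm{fail}(\mathcal A)=\Pr(\rho(f,h^\star)>\epsilon)$.

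A **warm-start learner** first computes a summary $\sigma$ of $T_0$, without access to the stream. It then loses $T_0$, and learns from $\sigma$ and as much of the stream as it wants. A summary may contain labeled entries $(t,X_t,Y_t)$ and further bits. Its *size* is the number of entries plus the number of bits. The learner *succeeds* if its output $f$ has $\rho(f,h^\star)\le2\epsilon$.

### 2.2 Background on Halving

For nonempty $U\subseteq\mathcal H$ and $y\in\{0,1,\bot\}$, let
$$\kappa_U(x,y)=|\{h\in U:h(x)\ne y\}|/|U|.$$
In particular $\kappa_U(x,\bot)=1$. The Halving algorithm [L88] predicts by a majority vote of the surviving classifiers. A variant predicts $y$ only when $\kappa_U(x,y)<1/N$, and abstains otherwise [SZB10]. Each abstention removes at least a $1/N$ fraction of $U$, and each mistake leaves less than a $1/N$ fraction. So there are at most $NL$ abstentions and $L/\ln N$ mistakes.

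## 3 Algorithm

### 3.1 Main Ideas

**Key Idea 1: Regenerating the Log.** Suppose we keep only the labeled entries that an online predictor fails to predict. We can refill the other positions with fresh instances labeled by that predictor. Conditioned on all these labels being right, the result has exactly the law of the true log given the summary. So we regenerate many logs, run $\mathcal A$ on each, and select a good output.

**Key Idea 2: Trusting Only Confident Labels.** We trust a predicted label only if all but a $1/N$ fraction of the surviving classifiers agree with it. The true log contains at most $k=L/\ln N$ errors on such labels. A martingale argument turns this count into a probability of about $e^{-k}$ that a regenerated log contains none.

**Key Idea 3: Replacing Storage by Queries.** Storing all unconfident entries takes space $NL$. We can instead store only the mistakes of Halving, and check unconfident labels by queries. About $NL$ preliminary queries, shared by all regenerations, make the region to be checked so small that each regeneration needs only $O(L)$ queries on average. Balancing $N$ against $e^{L/\ln N}$ gives $e^{\sqrt L}$.

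### 3.2 Details of the Algorithm

First let $\eta=0$. Fix $N\ge2$ and $\delta\in(0,1/5)$, and define
$$k=\frac{L}{\ln N},\qquad R=\exp\Big(k+\sqrt{2k\ln\tfrac1\delta}+\ln\tfrac1\delta\Big),\qquad K=\big\lceil R\ln\tfrac1\delta\big\rceil,\qquad s=\big\lceil4\ln\tfrac{3NL}{\delta}\big\rceil .$$
The algorithm has a *large* variant with $b=N$ and a *small* variant with $b=2$.

**Algorithm 1 (Summary).** Start with $V_0=\mathcal H$ and $r=0$. Whenever $V_j$ is defined, let $g_j(x)$ be the label $y\in\{0,1\}$ with $\kappa_{V_j}(x,y)<1/b$, or $\bot$ if there is none. For $t=1,\dots,m$, if $Z_t=1$ and $Y_t\neq g_r(X_t)$:

1. Keep $(t,X_t,Y_t)$.
2. Set $V_{r+1}\gets\{h\in V_r:h(X_t)=Y_t\}$ and $r\gets r+1$.

The kept entries determine all $V_j$ and $g_j$. Let $j(t)$ be the number of entries kept before time $t$, and let
$$D(U,g)=\{x:\kappa_U(x,g(x))\ge1/N\}.$$
A *draw* reads the next stream instance $x$ and tosses $z\sim\mathrm{Bernoulli}(Q_0(x))$.

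**Subroutine $\mathrm{Refine}(U,g)$.** An *attempt* makes $m$ draws and queries the first one, if any, with $z=1$ and $x\in D(U,g)$. If its label is $g(x)$, the attempt is *productive*, and we remove from $U$ all $h$ with $h(x)\ne g(x)$. Repeat until $s$ consecutive attempts are unproductive, and return $U$.

**Algorithm 2 (Learning from the summary).**

1. Let $U_{-1}=\mathcal H$. For $j=0,\dots,r$, set $U_j\gets V_j$ in the large variant, and $U_j\gets\mathrm{Refine}(U_{j-1}\cap V_j,g_j)$ in the small variant. Let $D_j=D(U_j,g_j)$.
2. Build $K$ logs independently. In each, copy the kept entries, and fill every other position $t$ as follows, with $j=j(t)$.
   - Make a draw $(x,z)$.
   - If $z=1$ and $x\in D_j$, check whether $g_j(x)=h^\star(x)$, and start the position again if not. The check is free if $g_j(x)=\bot$, and costs one query otherwise.
   - Write down $(x,z)$, with label $g_j(x)$ if $z=1$.
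3. Run $\mathcal A$ on each of these logs, using fresh parts of the stream.
4. Select one of the $K$ outputs by the tournament of Lemma 7.

If step 2 is about to exceed $5KL/\delta$ queries, we abort and output any classifier in $\mathcal H$.

With noise, a single label no longer eliminates classifiers, and we use a different summary. Let $\mathbb P_h$ be the law of the log under target $h$, and let $\bar{\mathbb P}$ be the average of these laws. We can sample from $\bar{\mathbb P}$ without queries, by labeling $m$ draws with a uniformly random $h$ and adding noise. Let $\pi_h(T)$ be the posterior probability of $h$ given a log $T$ under the uniform prior. It does not depend on $P$.

**Algorithm 3 (Noisy labels, parameter $1\le b\le|\mathcal H|$).**

1. The summary $\sigma$ lists every $h$ with $\pi_h(T_0)\ge1/b$, together with $\lfloor\log_2(1/\pi_h(T_0))\rfloor$.
2. Sample $K_1=\lceil|\mathcal H|/(b\delta)\rceil$ logs from $\bar{\mathbb P}$.
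3. By rejection, sample $K_2=\lceil\log_2(1/\delta)\rceil$ logs from $\bar{\mathbb P}$ conditioned on having summary $\sigma$.
4. Run $\mathcal A$ on each of these logs, and select an output by Lemma 7.

## 4 Analysis

### 4.1 Label Complexity

Let $v(K)=O\big((1-2\eta)^{-2}\log^2K\,\log(K/\delta)\big)$ be the cost of one comparison in Lemma 7.

**Theorem 1.** *Let $\eta=0$, and let $\mathcal A$ be any full-log learner with $\Lambda$ queries. For every $P$ and $h^\star$, both variants of Algorithms 1 and 2 succeed with probability at least $1-\mathrm{fail}(\mathcal A)-5\delta$.*

- *The large variant keeps at most $NL$ entries and makes at most $K(\Lambda+v(K))$ queries.*
- *The small variant keeps at most $\log_2|\mathcal H|$ entries and makes at most $K(\Lambda+v(K)+5L/\delta)+3sNL$ queries.*

*In particular, for fixed $\delta$, $\Lambda\geq1$ and $N=e^{\sqrt L}$, the small variant makes at most $\Lambda\exp\big(\sqrt L+O(L^{1/4})\big)$ queries.*

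**Theorem 2.** *Let $\eta\in(0,1/2)$, and let $\mathcal A$ be any full-log learner with $\Lambda$ queries. For every $P$ and $h^\star$, Algorithm 3 succeeds with probability at least $1-\mathrm{fail}(\mathcal A)-3\delta$. Its summary has $O(bL)$ bits. It makes at most $K'(\Lambda+v(K'))$ queries, where $K'=K_1+K_2=O(|\mathcal H|/(b\delta))$.*

If $\mathcal A$ always outputs a member of $\mathcal H$, then so do these learners.

### 4.2 Lower Bounds

A *problem* is a tuple $(\mathcal X,\mathcal H,P,Q_0,m,\epsilon)$. In the following theorems, both stages of the warm-start learner know the problem and share random bits. The second stage may query any point of $\mathcal X$ and output any classifier. Throughout, $\gamma\in(0,1/10)$ is fixed.

**Theorem 3.** *Let $\eta=0$ and fix an integer $C\ge1$. For every sufficiently large integer $k$, every power of two $N\ge e^k$, and every $\ell\in[N]$, there is a problem with $\ln|\mathcal H|\le(1+\gamma)Ck\ln N$ such that:*

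1. *Some full-log learner with $\ell+\log_2N$ queries has $\mathrm{fail}(\mathcal A)\le\gamma$ for every target.*
2. *Every warm-start learner that makes $q$ queries, and uses an $N$-bit summary of a log of size $Cm$, succeeds on some target with probability at most*
$$\gamma+17(q+1)\Big(\frac1N+\frac{e^{-(1-\gamma)k}}{\ell}\Big).$$

The full-log learner in Theorem 3 reads a very long stream. The focus of [YCJ18] is on streams no longer than the log. A superpolynomial gap remains in that regime.

**Theorem 4.** *Let $\eta=0$. For every sufficiently large integer $N$ there is a problem with $\ln|\mathcal H|=O_\gamma(\ln^3N)$ such that:*

1. *Some full-log learner with $n=m$ and $O_\gamma(\ln^2N)$ queries has $\mathrm{fail}(\mathcal A)\le\gamma$ for every target.*
2. *Every warm-start learner with at most $\sqrt N$ bits and $\sqrt N$ queries succeeds on some target with probability at most $\gamma$.*

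With noise, the tight bound already holds for short streams.

**Theorem 5.** *Fix $\eta\in(0,1/2)$. For every sufficiently large integer $N$ and every power of two $G\ge2$, there is a problem with $|\mathcal H|=GN$ such that:*

1. *Some full-log learner with $n=m$ and $O_{\eta,\gamma}(\log^2G)$ queries has $\mathrm{fail}(\mathcal A)\le\gamma$ for every target.*
2. *Every warm-start learner with $B$ bits and $q$ queries succeeds on some target with probability at most*
$$\gamma+\sqrt{2BN^\gamma/G}+(q+1)/N.$$

### 4.3 Remarks

A labeled entry takes $O(\log N)$ bits in the problems of Theorems 3 and 4, and $O(\log|\mathcal H|)$ bits in that of Theorem 5. So the lower bounds also cover summaries that keep entries, up to these factors.

We now derive the table in the introduction, reading $e^L$ as an upper bound on $|\mathcal H|$.

- For $\eta=0$ and $B\ge e^{\sqrt L}$, the upper bound is the large variant with $N=B/L$. The lower bound is Theorem 3 with $C=\ell=1$, $N$ of order $BL$, and $k=\lfloor L/((1+\gamma)\ln N)\rfloor$. When this $k$ is bounded, there is nothing to prove.
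- For $\eta=0$ and smaller $B$, the upper bound is the small variant. The lower bound for $B=e^{\sqrt L}$ still applies.
- For $\eta>0$, use Theorem 2 with $b$ of order $B/L$, and Theorem 5 with $G$ of order $BLN^\gamma$.

The parameter $\ell$ in Theorem 3 shows that the loss multiplies the label complexity and is not just added to it. The parameter $C$ shows that summarizing a log that is longer by a constant factor can change only the constant in front of $\sqrt L$.

Finally, we compare with two alternatives for $\eta=0$. The first is to keep a subsample with the same version space as the log [WHE15]. This loses no information about the target, but it can take $|\mathcal H|-1$ entries, for instance for singletons. The second is to drop the log, which for singletons can raise the number of queries from zero to $\Omega(|\mathcal H|)$. Theorem 1 makes the storage logarithmic while keeping the loss at $|\mathcal H|^{o(1)}$.

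## 5 Related Work

Active learning with logged data was introduced in [YCJ18], and its label bounds were improved through variance control in [YCJ19]. Both algorithms are full-log learners. The warm start of [YCJ18] is a candidate set in the analysis and a weight vector in the implementation, and its size is not treated as a resource. Warm starts for contextual bandits are studied in [ZADLN19]. Hanneke [H25] gives the optimal first-order query complexity of agnostic active learning without a log. These works bound the cost of particular algorithms or of the worst distribution. We compare with an arbitrary learner on each distribution.

Keeping the mistakes of an online learner is a classical way to compress a sample [FW95]. Sample compression recovers the labels of instances that are presented again, whereas our learner has also lost the instances. The trade-off in Section 2.2 is that of [SZB10], and a similar biased vote appears in apple tasting [HLL00]. Local case-control sampling [FH14] also keeps surprising examples, and approximate sufficient statistics for regular parametric families are studied in [HT18]. Selecting among classifiers by querying their disagreements is standard; see, e.g., [H12]. What we add is the regeneration argument and the use of shared queries in place of storage.

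Memory has been studied for active learning with enriched queries [HKLM21], for continual learning [CPP22], and in connection with memorization [BBFST21]. Our Lemma 10 is a version of Shamir's hide-and-seek argument [S14]. The hint points in Theorem 3 are in the spirit of cheat sheets in query complexity [ABK16]. We know of no earlier trade-off between the size of a summary of a log and the number of later queries.

## 6 Conclusion and Future Work

We have determined the exponent of the label cost of replacing a log by a warm start, for noiseless labels and for random label noise.

Three questions remain. First, when $\eta=0$ and the full-log learner has a short stream, our bounds for small summaries are $\exp(\Omega(L^{1/3}))$ and $\exp(O(L^{1/2}))$, and we do not know the true order. Second, our reductions read many unlabeled examples and enumerate $\mathcal H$, and it would be useful to limit both costs. Third, our upper bounds do not cover agnostic noise.

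## A Preliminaries

### A.1 Elementary Facts

**Fact 6.**

1. *For $c,p\in[0,1]$, we have $(1-cp)^K\le1-p+(1-c)^K$.*
2. *If $\mathbb Ee^{\lambda W}\le(1-\lambda)^{-k}$ for all $\lambda\in(0,1)$, then $\Pr(W>k+\sqrt{2kx}+x)\le e^{-x}$ for all $x>0$.*
3. *If $W$ is binomial and $x\ge6\,\mathbb EW$, then $\Pr(W\ge x)\le2^{-x}$.*
4. *The number of distinct points of a fixed finite set that appear in an i.i.d. sample has variance at most its mean.*

Part 1 follows from convexity in $p$. Part 2 is the sub-gamma tail bound [BLM13, §2.4], and part 3 is a Chernoff bound. Part 4 holds because the appearances of two distinct points are negatively correlated.

### A.2 Selecting a Classifier

**Lemma 7.** *Suppose that one of $K\ge2$ given classifiers $f$ has $\rho(f,h^\star)\le\epsilon$. With at most $Kv(K)$ queries, we can select one that has $\rho(f,h^\star)\le2\epsilon$ with probability at least $1-\delta$.*

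*Proof.* Let $d=\lceil\log_2K\rceil$, $\beta=1/(2d)$, and $v=v(K)=\lceil18\ln(2d/\delta)/((1-2\eta)\beta)^2\rceil$. Run a knockout tournament with $d$ rounds. To compare $f$ and $f'$, read $\lceil2v/(\beta\epsilon)\rceil$ examples and query the first $v$ on which they differ. Keep the classifier that agrees with more answers. If there is a tie, or there are fewer than $v$ such examples, keep either.

Let $\epsilon_i=(1+\beta)^i\epsilon$. Suppose that after round $i$ some survivor $f$ has $\rho(f,h^\star)\le\epsilon_i$. If it has no opponent, or its opponent $f'$ has $\rho(f',h^\star)\le\epsilon_{i+1}$, then some survivor of the next round is within $\epsilon_{i+1}$ of $h^\star$.

Otherwise $\rho(f,f')\ge\beta\epsilon$, so we find $v$ disagreements except with probability $e^{-v/4}$. Score an answer $+1$ if it agrees with $f$, and $-1$ otherwise. The mean score is
$$(1-2\eta)\frac{\rho(f',h^\star)-\rho(f,h^\star)}{\rho(f,f')}\ge(1-2\eta)\frac{\rho(f',h^\star)-\rho(f,h^\star)}{\rho(f',h^\star)+\rho(f,h^\star)}\ge(1-2\eta)\frac\beta3 .$$
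By Hoeffding's inequality, $f$ loses with probability at most $e^{-v/4}+\delta/(2d)\le\delta/d$. A union bound over the rounds finishes the proof, since $\epsilon_d<2\epsilon$. ∎

## B Technical Lemmas

The first lemma turns a bound on the number of errors into a probability of making none.

**Lemma 8.** *Let $(\mathcal F_t)_{t=0}^m$ be a filtration. For each $t\ge1$, let $A_t,E_t\in\mathcal F_t$ be disjoint events, with conditional probabilities $a_t,u_t$ given $\mathcal F_{t-1}$. Suppose that almost surely at most $k$ of the events $E_t$ occur. Let*
$$c=\prod_{t:\,A_t\text{ occurs}}\frac{a_t}{a_t+u_t}.$$
*Then $\Pr\big(\ln(1/c)>k+\sqrt{2kx}+x\big)\le e^{-x}$ for all $x>0$.*

*Proof.* Fix $\lambda\in(0,1)$. Let $W_t$ equal $(1+u_t/a_t)^\lambda$ on $A_t$, $1-\lambda$ on $E_t$, and $1$ elsewhere. Since $(1+y)^\lambda\le1+\lambda y$,
$$\mathbb E[W_t\mid\mathcal F_{t-1}]\le(a_t+\lambda u_t)+(1-\lambda)u_t+(1-a_t-u_t)=1.$$
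Hence $(1-\lambda)^k\,\mathbb Ec^{-\lambda}\le\mathbb E\prod_tW_t\le1$. Apply Fact 6(2). ∎

The next lemma lets a short list of words imitate the uniform distribution on $[N]^M$. A *box* is a product set $\Pi\subseteq[N]^M$, and $\mathrm{vol}(\Pi)=|\Pi|/N^M$. Listed words are counted with multiplicity.

Call a list of $N^d$ words *regular* if the following holds for all boxes $\Pi'\subseteq\Pi$ with $N^d\mathrm{vol}(\Pi)\ge N^3$. The box $\Pi$ contains a listed word, and the fraction of its listed words that lie in $\Pi'$ is at most $8\,\mathrm{vol}(\Pi')/\mathrm{vol}(\Pi)+1/N$.

**Lemma 9.** *If $N\ge4M$, a list of $N^d$ independent uniform words is regular with probability at least $1-2(2/e)^{MN}$.*

*Proof.* The number $W$ of listed words in a box $\Pi$ is binomial with mean $\nu=N^d\mathrm{vol}(\Pi)$. We have $\mathbb Ee^W\le e^{2\nu}$ and $\mathbb Ee^{-W}\le e^{-\nu/2}$. So $\nu/2-MN\le W\le2\nu+MN$, except with probability $2e^{-MN}$. Take a union bound over the at most $2^{MN}$ boxes. If $\nu\ge N^3$, then $W\ge\nu/4$, and the fraction in $\Pi'$ is at most $8\,\mathrm{vol}(\Pi')/\mathrm{vol}(\Pi)+4MN/N^3$. ∎

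The last lemma says that a short summary rarely notices a change in one of many independent coordinates.

**Lemma 10.** *Let $O_1,\dots,O_J$ be independent. Under $\Pr_0$ each has law $\nu_0$. Under $\Pr_x$, the variable $O_x$ has law $\nu_1\ll\nu_0$ instead. Suppose that $\nu_1(d\nu_1/d\nu_0>\Gamma)\le\beta<1$. Let $\sigma$ be a possibly randomized $B$-bit function of $(O_1,\dots,O_J)$, and let $\tau_x$ be the total variation distance between its laws under $\Pr_x$ and $\Pr_0$. Then*
$$\frac1J\sum_x\tau_x\le\beta+\sqrt{2\Gamma B/J}.$$

*Proof.* All expectations and mutual informations are under $\Pr_0$. Let $\ell_x=(d\nu_1/d\nu_0)(O_x)$ and $\psi_x=\ell_x\mathbf 1\{\ell_x\le\Gamma\}/\Gamma\in[0,1]$. Let $p=\mathbb E\psi_x$ and $p_x=\mathbb E[\psi_x\mid\sigma]$. Then $1-\beta\le\Gamma p\le1$, and
$$\tau_x=\mathbb E\big(1-\mathbb E[\ell_x\mid\sigma]\big)_+\le\beta+\Gamma\,\mathbb E(p-p_x)_+ .$$
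Data processing, applied to a coin with bias $\psi_x$, gives
$$I(O_x;\sigma)\ge\mathbb E\,\mathrm{kl}(p_x\|p)\ge\mathbb E(p-p_x)_+^2/(2p).$$
By independence, $\sum_xI(O_x;\sigma)\le H(\sigma)\le B$. By Cauchy–Schwarz, the average of $\mathbb E(p-p_x)_+$ is at most $\sqrt{2pB/J}$. Now use $\Gamma^2p\le\Gamma$. ∎

## C Proofs of Label Complexity

### C.1 Proof of Theorem 1

**Size of the summary.** A kept entry has $\kappa_{V_j}(X_t,Y_t)\ge1/b$, so $|V_{j+1}|\le(1-1/b)|V_j|$. The target is never removed. Thus $r\le NL$ in the large variant and $r\le\log_2|\mathcal H|$ in the small one. In both variants $h^\star\in U_j\subseteq U_{j-1}\cap V_j$.

Until the last part of the proof, we analyze Algorithm 2 without its abort rule.

**Unchecked mistakes.** Each call of Refine reads a fresh part of the stream. We may therefore assume that call $j$ reads its own sequence $\omega_j$ of examples and coins, where $\omega=(\omega_j)_j$ is independent of $T_0$. Then $g_j$ and $D_j$ are functions of $\omega$ and the first $j$ kept entries. Let $\mathcal F_t$ be generated by $\omega$ and the first $t$ entries of $T_0$.

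Write $\mu(S)=\mathbb E[Q_0(X)\mathbf 1\{X\in S\}]$. For $j=j(t)$, define
$$e_t=\mu(g_j\ne h^\star),\qquad a_t=1-e_t,\qquad u_t=\mu(\{g_j\ne h^\star\}\setminus D_j).$$
Let $A_t$ be the event that entry $t$ is not kept. Let $E_t$ be the event that it is kept and $X_t\notin D_j$. These events have conditional probabilities $a_t$ and $u_t$ given $\mathcal F_{t-1}$.

On $E_t$, we have $Y_t\ne g_j(X_t)$, and less than a $1/N$ fraction of $U_j$ disagrees with $g_j$ at $X_t$. Hence $|U_{j+1}|<|U_j|/N$. So at most $k$ of the events $E_t$ occur. By Lemma 8, the product $c$ defined there satisfies $\Pr(c<1/R)\le\delta$.

**One regeneration.** Condition on $(\sigma,\omega)$, which determines $c$. The entries of $T_0$ that were not kept are then independent. Entry $t$ has the law of a fresh entry conditioned on the complement of $\{Z=1,\ g_j(X)\ne h^\star(X)\}$.

Step 2 accepts a draw unless $z=1$, $x\in D_j$ and $g_j(x)\ne h^\star(x)$. So it accepts with probability $a_t+u_t$, which is almost surely positive at a position that was not kept. Call the accepted draw *faithful* if $z=0$ or $g_j(x)=h^\star(x)$. It is faithful with probability $a_t/(a_t+u_t)$, and in that case it has exactly the conditional law of the true entry.

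Therefore all positions are faithful with probability $c$. Given that they are, the regenerated log has the law of $T_0$ given $\sigma$.

Let $p(\sigma)$ be the conditional probability, given $\sigma$, that $\mathcal A$ run on $T_0$ outputs a classifier within $\epsilon$ of $h^\star$. Given $(\sigma,\omega)$, the $K$ runs in step 3 are independent, and each outputs such a classifier with probability at least $c\,p(\sigma)$. By Fact 6(1), the probability that none does is at most
$$\mathbb E\big[1-p(\sigma)+(1-c)^K\big]\le\mathrm{fail}(\mathcal A)+\Pr(c<1/R)+e^{-K/R}\le\mathrm{fail}(\mathcal A)+2\delta .$$
Lemma 7 adds $\delta$ to the failure probability. Steps 3 and 4 make at most $K(\Lambda+v(K))$ queries.

In the large variant $D_j=\{g_j=\bot\}$, so steps 1 and 2 make no queries. This proves the theorem for that variant.

**Queries in step 1 of the small variant.** A productive attempt multiplies $|U|$ by at most $1-1/N$. So there are at most $NL$ productive attempts over all calls. Divide the attempts into runs, each ending with a productive attempt or with the end of a call. There are at most $NL+r+1\le3NL$ runs, each of at most $s$ attempts. Thus step 1 makes at most $3sNL$ queries.

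Suppose that during a run $\mu(D(U,g))>2\mu(g\ne h^\star)+1/m$. An attempt then finds a point to query with probability at least $1-1/e$. That point has label $g(x)$ with probability at least $1/2$. So the run ends the call with probability at most $0.7^s\le\delta/(3NL)$. By a union bound, with probability at least $1-\delta$,
$$\mu(D_j)\le2\mu(g_j\ne h^\star)+1/m\quad\text{for all }j\le r.\tag{1}$$

**Queries in step 2 of the small variant.** The event (1) is determined by $(\sigma,\omega)$. Given $(\sigma,\omega)$, filling position $t$ takes at most $\mu(D_{j(t)})/a_t$ queries in expectation. Hence the expected number of queries in step 2, counted only on the event (1), is at most
$$K\,\mathbb E\sum_{t:\,A_t\text{ occurs}}\frac{2e_t+1/m}{a_t}\le K\,\mathbb E\sum_{t=1}^m\Big(2e_t+\frac1m\Big)=K(2\,\mathbb Er+1)\le5KL .$$
The first inequality conditions on $\mathcal F_{t-1}$. The equality holds because $e_t$ is the conditional probability that entry $t$ is kept. By Markov's inequality and the bound for (1), we abort with probability at most $2\delta$. The total failure probability is at most $\mathrm{fail}(\mathcal A)+5\delta$. ∎

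### C.2 Proof of Theorem 2

At most $b$ classifiers are listed, and each takes $O(L)$ bits. The query bound is immediate. Note that $d\mathbb P_{h^\star}/d\bar{\mathbb P}=|\mathcal H|\,\pi_{h^\star}$. In particular, the rejection sampling ends almost surely.

Call a run of $\mathcal A$ *good* if its output is within $\epsilon$ of $h^\star$. Let $I$ be the event that $h^\star$ is listed in $\sigma$. Let $F$ be the event that $\mathcal A$, run on $T_0$, is not good.

Suppose that $\sigma$ lists $h^\star$. Among logs with summary $\sigma$, the value of $\pi_{h^\star}$ varies by a factor of at most two. Hence $\bar{\mathbb P}(\cdot\mid\sigma)\ge\frac12\mathbb P_{h^\star}(\cdot\mid\sigma)$. Fact 6(1) with $c=1/2$, applied to the logs of step 3, gives
$$\Pr(I,\text{ no good run})\le\Pr(I\cap F)+\delta .$$

Next let $p=\Pr(I^c\cap F^c)$. On logs whose summary omits $h^\star$, we have $d\mathbb P_{h^\star}/d\bar{\mathbb P}\le|\mathcal H|/b$. So each log of step 2 gives a good run with probability at least $pb/|\mathcal H|$, independently of $T_0$. Therefore
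$$\Pr(I^c,\text{ no good run})\le\Pr(I^c)\,e^{-p/\delta}\le\Pr(I^c\cap F)+pe^{-p/\delta}\le\Pr(I^c\cap F)+\delta .$$
Add the two bounds and apply Lemma 7. ∎

## D Proofs of the Lower Bounds

We bound the average success probability under a prior on targets. We may therefore fix the random bits of the warm-start learner.

The first two proofs share some notation. The *atoms* are the pairs $(u,v)\in[M]\times[N]$, and $u$ is the *column* of the atom. A word $w\in[N]^M$ labels $(u,v)$ by $\mathbf 1\{w_u=v\}$. It *avoids* a set of atoms if it labels all of them $0$. The policy $Q_0$ is $1$ on atoms and $0$ elsewhere.

Given a log, let $S$ be the set of atoms in it, and let $S_u$ be the part of $S$ in column $u$. Let $\varphi$ be the set of positive atoms in $S$, and let $F=|\varphi|$. A column is *found* if it meets $\varphi$. The words consistent with the log form a box $\Pi$ with
$$\mathrm{vol}(\Pi)=N^{-F}\prod_{u\text{ not found}}\big(1-|S_u|/N\big).\tag{2}$$

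### D.1 Proof of Theorem 3

Here $o(1)$ refers to $k\to\infty$, uniformly in $N$ and $\ell$.

**The problem.** Let $\gamma'=\gamma/3$, $M=k^2$ and $d=\lceil(1+\gamma')Ck\rceil+4C+3$. By Lemma 9, fix a regular list of $N^d$ words. A *key* is a set of atoms with exactly $s=\lceil(1-\gamma')N/k\rceil$ atoms in each column. Besides the atoms, $\mathcal X$ contains:

- *payload points* $z\in\{0,\dots,N-1\}$;
- *hint points* $(E,j,i)$, for every key $E$, every $j\in[\ell]$ and every $0\le i\le\log_2N$.

A classifier is given by a listed word $w$, a slot $j^\star\in[\ell]$, and a payload point $z^\star$. It labels atoms according to $w$. Its only positive payload point is $z^\star$. It labels $(E,j,i)$ by $1$ exactly when $w$ avoids $E$, $j=j^\star$, and either $i=0$ or the $i$-th bit of $z^\star$ is $1$. Thus $\ln|\mathcal H|\le(d+2)\ln N\le(1+\gamma)Ck\ln N$.

Let $\epsilon=1/(4N)$. The marginal spreads mass $\epsilon/2$ uniformly over atoms, $\epsilon/2$ over hint points, and $1-\epsilon$ over payload points. Let $m=8kN^2$. Each atom then appears $1/k$ times in expectation in a log of size $m$.

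**Part 1.** We have $(1-1/k)N/k\le\mathbb E|S_u|\le N/k$. By Fact 6(4) and Chebyshev's inequality, all columns have $|S_u|\ge s+1$, except with probability $O_\gamma(k^3/N)=o(1)$. The log then contains a key $E$ that consists of negative atoms.

The learner queries the points $(E,j,0)$ to find $j^\star$, and then the points $(E,j^\star,i)$ to find $z^\star$. For large enough $n$, these points arrive with probability $1-o(1)$. Any classifier in $\mathcal H$ with the right $z^\star$ is within $\epsilon$ of the target.

**Part 2.** Choose the listed word, the slot and the payload point uniformly and independently. We may assume that $q\le N$.

For each pair $(\sigma,\varphi)$, define the *default run* of the learner on $\sigma$. In this run, queries in $\varphi$ are answered $1$ and all other queries are answered $0$. Let $\mathcal E$ be the set of keys that occur in hint queries of any default run. This set does not depend on the log. Since $M\le\ln^2N$,
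$$|\mathcal E|\le2^N(N+1)^MN\le e^N .$$

With probability $1-o(1)$, the log of size $Cm$ satisfies
$$F\le(1+\gamma')Ck,\qquad\max_u|S_u|\le2CN/k,\qquad\max_{E\in\mathcal E}|E\cap S|\le\gamma'Nk.\tag{3}$$
The first two bounds follow from Fact 6(4) and Chebyshev's inequality, since $\mathbb EF\le Ck$ and $\mathbb E|S_u|\le CN/k$. For the third, note that $|E|\le Nk$. So the number of entries in $E$ is binomial with mean at most $CN$. By Fact 6(3), the third bound fails with probability at most $e^N2^{-\gamma'Nk}=o(1)$.

Condition on a log that satisfies (3). This fixes the default run. The word is now uniform over the listed words in $\Pi$, while $j^\star$ and $z^\star$ remain uniform and independent. By (2) and $N\ge e^k$,
$$N^d\,\mathrm{vol}(\Pi)\ge N^{d-F}(1-2C/k)^{k^2}\ge N^{d-F}e^{-4Ck}\ge N^3 .$$
So regularity applies to $\Pi$. We bound the probability that a given query of the default run has the wrong default answer.

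- For a payload point, the probability is $1/N$.
- For an atom in $S$ or in a found column, it is $0$. Any other atom is positive on a sub-box of relative volume $1/(N-|S_u|)\le2/N$. So the probability is at most $17/N$.
- For a hint point with key $E\in\mathcal E$, consider the atoms of $E\setminus S$ in columns that are not found. By (3), there are at least $(M-F)s-\gamma'Nk\ge(1-\gamma)Nk$ of them. So the words of $\Pi$ that avoid $E$ form a sub-box of relative volume at most $e^{-(1-\gamma)k}$. The slot must also be right, so the probability is at most $(8e^{-(1-\gamma)k}+1/N)/\ell$.

If no default answer is wrong, the true run equals the default run. Each payload point has mass $(1-\epsilon)/N>2\epsilon$, so the default output succeeds for at most one value of $z^\star$. This has probability at most $1/N$. Summing over the $q$ queries and the output proves the bound. ∎

### D.2 Proof of Theorem 4

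Here $o(1)$ refers to $N\to\infty$.

**The problem.** Let
$$c=3/\sqrt\gamma,\qquad k=\lceil(5c\ln N)^2\rceil,\qquad M=k^2,\qquad d=\lceil k+c\sqrt k\rceil+3,\qquad G=2^{5k}.$$
Besides the atoms, $\mathcal X$ contains $5k$ *address points*. For each $a\in\{0,1\}^{5k}$, independently draw a list of $N^d$ uniform words. A *candidate* is an address $a$ together with an item $w$ of its list. It labels the address points by $a$ and the atoms by $w$. The class $\mathcal H$ will be a set of candidates, so $\ln|\mathcal H|=O_\gamma(\ln^3N)$.

The marginal spreads mass $1/2$ uniformly over atoms and $1/2$ over address points. Let $m=2kN$, so that each atom appears $1/k$ times in expectation. Let $\epsilon=1/(8MN)$, so that success requires labeling every atom correctly.

**Part 1.** The learner queries all address points, which appear among $m$ stream examples with probability $1-o(1)$. It outputs a member of $\mathcal H$ with this address that is consistent with the log. Call the experiment *ambiguous* if an address point is missed, or if another candidate with the same address is consistent with the log. Otherwise the output is the target.

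We have $k-1\le\mathbb EF\le k$. By Fact 6(4), with probability at least $1-1/c^2-o(1)$ we have $|F-k|\le c\sqrt k$, and $|S_u|\ge0.9N/k$ for all $u$. The other words of the list are independent of the log. By (2) and $\ln N\le\sqrt k/(5c)$, the probability that one of them is consistent is then at most
$$N^d\,\mathrm{vol}(\Pi)\le N^{2c\sqrt k+4}e^{-0.8k}=o(1).$$
So the probability of ambiguity, averaged over the lists and a uniform candidate, is at most $\gamma/8$. Two applications of Markov's inequality show that, with probability at least $3/4$, the lists have the following property.

**(P1)** At least half of the candidates have probability of ambiguity at most $\gamma$.

We let $\mathcal H$ consist of these candidates, which gives part 1.

**Two more properties of the lists.** By Lemma 9 and a union bound over addresses, the following holds with probability $1-o(1)$.

**(P2)** All $G$ lists are regular.

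Let $\xi=1-e^{-(k+1)/k^2}$. For a set $\varphi$ of atoms in distinct columns, let $\alpha_\varphi=(1-\xi)^{M-|\varphi|}\ge e^{-k-1}$. A word *extends* $\varphi$ if it labels all of $\varphi$ by $1$. Let $\Psi_\varphi$ be the class of functions
$$w\mapsto\big(1-f(w)/\alpha_\varphi\big)_+,$$
where $f$ is a convex combination of the $2^{MN}$ indicators $\mathbf 1\{w\text{ avoids }S'\}$, with $S'$ a set of atoms. We claim that the following also holds with probability $1-o(1)$.

**(P3)** Suppose that at least $G$ candidates extend $\varphi$. Then the average of any $\psi\in\Psi_\varphi$ over these candidates exceeds its average over all words extending $\varphi$ by at most $4e^{k+1}\sqrt{MN/G}$. This quantity is $o(1)$.

To see this, fix $\varphi$ and condition on which candidates extend it. Their words are independent and uniform among the words extending $\varphi$. We use the standard rules for Rademacher averages [SB14, Ch. 26]. By Massart's lemma, the indicators have Rademacher average at most $\sqrt{2MN/G}$. Taking the convex hull does not change this average. Composing with a $1/\alpha_\varphi$-Lipschitz map multiplies it by at most $e^{k+1}$.

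By symmetrization, the largest excess has mean at most $2e^{k+1}\sqrt{2MN/G}$. The functions take values in $[0,1]$. So by McDiarmid's inequality, the largest excess is more than $\sqrt{MN/G}$ above its mean with probability at most $e^{-2MN}$. A union bound over the $(N+1)^M$ sets $\varphi$ proves the claim.

Fix lists that satisfy (P1), (P2) and (P3).

**Part 2.** Choose a uniform candidate as the target. We extend the learner arbitrarily, within its limits, to inputs that are inconsistent with $\mathcal H$. By (P1), it suffices to show that it succeeds with probability at most $\gamma/2$.

Give the summarizer a log of Poisson size with mean $2(k+1)N$. This log has at least $m$ entries with probability $1-o(1)$, and the summarizer can use the first $m$. Each atom now appears independently with probability $\xi$.

Let $S^-=S\setminus\varphi$. Given $(\varphi,S^-)$, the rest of the log is independent of the target. So we may take $\sigma$ to be a function of $(\varphi,S^-)$. By Chebyshev's inequality, $F\le k+c\sqrt k$ except with probability $1/c^2+o(1)$.

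Condition on such a $\varphi$. The set of found columns is independent of the target, so the target is uniform among the candidates that extend $\varphi$. The box of words extending $\varphi$ has volume $N^{-F}\ge N^{3-d}$. By (P2), every list meets this box, so (P3) applies.

Let $\mathbb Q$ be the law of a set that includes each atom outside $\varphi$ independently with probability $\xi$. Given the target word $w$, the law of $S^-$ is $\mathbb Q$ conditioned on being avoided by $w$. That event has probability $\alpha_\varphi$. So the total variation distance between the law of $\sigma$ given $w$ and its law under $\mathbb Q$ is
$$\tau(w)=\sum_\sigma\mathbb Q(\sigma)\Big(1-\frac{\mathbb Q(w\text{ avoids }S^-\mid\sigma)}{\alpha_\varphi}\Big)_+ .$$

First let $w$ be uniform among all words extending $\varphi$. Pass from $\mathbb Q$ to the conditioned law one column at a time. Each step forces one uniformly chosen atom of a column to be absent, and the other columns act as independent randomness. Lemma 10 applies to this step with $J=N$, $\Gamma=2$ and $\beta=0$. Hence
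$$\mathbb E\,\tau(w)\le2MN^{-1/4}=o(1).$$
The function $\tau$ is an average of members of $\Psi_\varphi$. By (P3), its mean over the candidates extending $\varphi$ is also $o(1)$.

At a cost of $o(1)$, we may therefore draw $\sigma$ independently of the target given $\varphi$. Now also condition on $\sigma$ and on the address. Consider the run in which address queries are answered correctly, atoms in $\varphi$ are answered $1$, and all other atoms are answered $0$.

By (P2), an atom in a column that is not found is positive with probability at most $9/N$. So the true run differs from this run with probability at most $9/\sqrt N$. For the same reason, the output of this run labels all atoms correctly with probability at most $9/N$. In total, the success probability is at most $1/c^2+o(1)\le\gamma/2$. ∎

### D.3 Proof of Theorem 5

Here $o(1)$ refers to $N\to\infty$, uniformly in $G$.

**The problem.** The space $\mathcal X$ has $GN$ atoms $(a,v)$, where $a\in\{0,1\}^{\log_2G}$ and $v\in[N]$. It also has $\log_2G$ address points. The classifier $h_{a,v}$ labels the address points by $a$, and its only positive atom is $(a,v)$.

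The marginal spreads mass $1/2$ uniformly over atoms and $1/2$ over address points. The policy $Q_0$ is $1$ on atoms and $0$ elsewhere. Let $\epsilon=1/(8GN)$, so that success requires labeling every atom correctly. Define
$$\theta=\ln\frac{1-\eta}{\eta},\qquad\Delta=(1-2\eta)\theta,\qquad m=\Big\lceil\frac{2GN(1+\gamma/3)\ln N}{\Delta}\Big\rceil .$$
For an atom $x$, let $\lambda_x$ be $\theta$ times the difference between the numbers of logged ones and zeros at $x$. This is the log-likelihood ratio for $x$ being positive against $x$ being negative.

**Part 1.** The learner queries each address point $\lceil2\ln(4\log_2G/\gamma)/(1-2\eta)^2\rceil$ times and takes majorities. A stream of length $m$ contains enough copies of these points with probability $1-o(1)$. By Hoeffding's inequality, the address $a$ is recovered except with probability $\gamma/4+o(1)$. The learner outputs the classifier $h_{a,v}$ whose $v$ maximizes $\lambda_{(a,v)}$.

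At the positive atom, $\lambda_x$ has mean at least $(1+\gamma/3)\ln N$ and variance $O_\eta(\ln N)$. So it exceeds $(1+\gamma/6)\ln N$ with probability $1-o(1)$. At a negative atom, $\mathbb Ee^{\lambda_x}=1$. So some other atom with address $a$ exceeds this level with probability at most $N^{-\gamma/6}=o(1)$.

**Part 2.** Choose the target uniformly. Let $t=(1+2\gamma/3)\ln N/\Delta$, and give the summarizer a log of Poisson size with mean $2GNt$. This log has at least $m$ entries with probability $1-o(1)$.

The lists $O_x$ of labels at the different atoms are now independent. Given these lists, the rest of the log is independent of the target. At the positive atom, $\lambda_x$ has mean $(1+2\gamma/3)\ln N$ and variance $t\theta^2$. So it exceeds $(1+\gamma)\ln N$ with probability $o(1)$.

Apply Lemma 10 with $J=GN$ and $\Gamma=N^{1+\gamma}$. At a cost of $o(1)+\sqrt{2BN^\gamma/G}$ in the success probability, we may draw $\sigma$ from its law when all atoms are negative. It is then independent of the target.

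Condition on $\sigma$ and on the address $a$. Consider a reference run in which the noiseless labels are $a$ on the address points and $0$ on all atoms. Using the same noise bits, the run under $h_{a,v}$ equals the reference run until $(a,v)$ is queried. So success requires that the reference run either queries $(a,v)$, or outputs a classifier whose only positive atom is $(a,v)$. This holds for at most $q+1$ values of $v$. Since $v$ is uniform and independent of the reference run, it has probability at most $(q+1)/N$. ∎
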